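# How much can linear interpolation improve the FDH efficiency score?

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how much accuracy is gained by linearly interpolating the vertices of the Free Disposal Hull (FDH), and how the gain depends on the choice of vertices. The data are iid, with a density that is continuous and positive at a smooth, strictly monotone point of the frontier. We compare limit distributions as the sample size n tends to infinity, and then let the number d of inputs and outputs grow. For the Delaunay rule of Jeong and Simar, the interpolated score has asymptotically half the error of the FDH score, and a quarter of its mean squared error. We then interpolate along Scarf's primitive sets, which are found from the ranks of the data. If the frontier has no flat parts, this divides the error by (1+o(1)) d^{3/2} log d/(2√e). No rule that selects vertices from ranks alone, and never produces a point dominated by an observation, does better, even in the constant. The rate n^{-1/d} is unchanged.

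**Key words:** Nonconvex frontiers; FDH; Delaunay interpolation; Primitive sets; High dimension.

**AMS Classification:** 62G20, 60D05, 62P20

## 1 Introduction

Consider firms that turn inputs $x\in\mathbb R_+^p$ into outputs $y\in\mathbb R_+^q$, and let $\Psi$ be the set of feasible pairs. The input efficiency score of $(x_0,y_0)$ is

$$\theta_0=\inf\{\theta\ge0 : (\theta x_0,y_0)\in\Psi\}.$$

When $\Psi$ may be nonconvex, the usual estimator of $\theta_0$ is the FDH score of Deprins, Simar and Tulkens (1984). With $d=p+q$, its error is of order $n^{-1/d}$ and has a Weibull limit (Park, Simar and Weiner, 2000).

Jeong and Simar (2006) replace the FDH staircase by a piecewise linear surface through its vertices. Their estimator, the LFDH, chooses the vertices to be joined by a Delaunay triangulation. In their four simulation designs, with $d=4$ or $5$, it divides the mean squared error by 3.9, 4.2, 3.6 and 4.2. Is there a reason for the number four? And does it measure what interpolation can achieve, or only what this triangulation achieves?

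Earlier work does not seem to address these questions. Hwang, Park and Ryu (2002) and Jeong and Simar (2006) study limit distributions of boundary estimators in a fixed dimension. Hartikainen, Miettinen and Wiecek (2011) remove from a Delaunay triangulation of Pareto points the simplices that create dominance relations, in a deterministic setting. Smoother frontiers can be estimated at faster rates with a bandwidth (Hall, Park and Stern, 1998), but such estimators do not interpolate the FDH vertices and are outside our comparison.

We answer both questions in the limit where first $n\to\infty$ and then $d\to\infty$. Under the assumptions of Section 2, the root mean square of the limiting FDH error is divided by the following factors.

| Vertices joined | Factor gained |
|---|---|
| Delaunay simplex | $2+o(1)$ |
| Delaunay simplex, with free disposal | at most $O(d)$ |
| Primitive sets, with or without free disposal | $(1+o(1))\,d^{3/2}\log d/(2\sqrt e)$ |

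The last factor is optimal among rank-based rules that never create dominated points.

Primitive sets are due to Scarf (1973). They form the Scarf complex of Bayer, Peeva and Sturmfels (1998). The averaging effect behind the factor 2 is akin to the one found for noisy simplicial interpolation by Belkin, Hsu and Mitra (2018). The additional difficulty here is that the vertices are selected by their distance from the frontier.

Section 2 recalls the FDH and LFDH scores, and Section 3 introduces interpolation along primitive sets. Section 4 states the asymptotic results and Section 5 concludes. Their proofs are in the Appendix.

## 2 The FDH and LFDH estimators

Represent a firm by $\xi=(x,-y)\in\mathbb R^d$, so that smaller is better. We say that $\xi$ *dominates* $\xi'$, and write $\xi<\xi'$, if it is strictly smaller in every coordinate. Since the data will have a density, we ignore ties. The FDH vertices are then the undominated observations.

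For a finite set $\sigma\subset\mathbb R^d$, let $\vee\sigma$ be its coordinatewise maximum, and put

$$\bar\theta(\sigma)=\inf\{\theta:(\theta x_0,-y_0)\in\operatorname{conv}\sigma\},\qquad \tilde\theta(\sigma)=\inf\{\theta:(\theta x_0,-y_0)\in\operatorname{conv}\sigma+\mathbb R^d_+\},$$

with $\inf\emptyset=\infty$. The first score is pure interpolation. The second is the Data Envelopment Analysis (DEA) score with reference set $\sigma$. The FDH score is $\hat\theta=\min_i\tilde\theta(\{\xi_i\})$.

The LFDH projects the FDH vertices orthogonally along $(x_0,0)$. It takes the $d$ vertices $\sigma_D$ whose projections form the Delaunay simplex containing the projection of $(x_0,-y_0)$. Equations (4.5) and (3.5) of Jeong and Simar give, respectively,

$$\bar\theta_L=\bar\theta(\sigma_D),\qquad\tilde\theta_L=\tilde\theta(\sigma_D).$$

These scores can differ. For firms with inputs $(1,5),(5,1),(4,4)$ and outputs $2,2,1$, their values at $x_0=(4,4)$, $y_0=3/2$ are $7/8$ and $3/4$. We therefore treat both.

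**Assumption 1.** $\Psi$ is closed and freely disposable, and $x_0,y_0,\theta_0$ are positive and finite. Near $\xi^\partial=(\theta_0x_0,-y_0)$, feasibility is equivalent to $G(\xi)\ge0$. Here $G$ is continuously differentiable, $G(\xi^\partial)=0$, and all its partial derivatives at $\xi^\partial$ are positive.

**Assumption 2.** The $\xi_i$ are iid with a density $f$, whose support $K$ is a compact set of feasible points. The restriction of $f$ to feasible points is continuous and positive at $\xi^\partial$.

**Assumption 3** (no flat parts). If $\xi=(x,-y)$ and $\xi'$ are distinct points of $K$ and $y\ne0$, then $P(\xi_1<\xi\vee\xi')>0$.

Assumption 3 is needed only for the estimator of the next section. It holds, for example, for the support $\{0\le x\le b,\ |y|\le g(x)\}$, where $g$ is a continuous, strictly increasing transform of a Cobb–Douglas function and $g(0)=0$.

## 3 The PFDH estimator

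### 3.1 Main idea

The FDH vertices depend only on the ranks of the observations in each coordinate. It is natural to ask the same of the rule that decides which vertices to join. Call a rule *ordinal* if the family of index sets it selects depends only on these ranks. Call it *undominated* if, for every sample, no point in the convex hull of a selected set is dominated by an observation.

A nonempty subset $\sigma$ of the sample is *primitive* if no observation dominates $\vee\sigma$. Scarf reserves the word for sets of $d$ points, but we allow smaller sets. Nonempty subsets of primitive sets are primitive. Each member of a primitive set is an FDH vertex and attains $\vee\sigma$ in some coordinate, so $|\sigma|\le d$.

**Proposition 3.1.** *The rule that selects all primitive sets is ordinal and undominated. Every ordinal undominated rule selects only primitive sets.*

*Proof.* Primitivity depends only on ranks, and every point of $\operatorname{conv}\sigma$ is $\le\vee\sigma$. This gives the first claim.

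Suppose that an ordinal rule selects $\sigma$, and that an observation $\xi$ satisfies $\xi<\vee\sigma$. In each coordinate apply an increasing map that sends the value of $\xi$ to $0$, smaller sample values into $[-1,0)$, and larger ones above $|\sigma|$. The barycentre of the image of $\sigma$ has positive coordinates, so the image of $\xi$ dominates it. A translation restores the signs of inputs and outputs. The ranks are unchanged, so the rule still selects $\sigma$ and is not undominated. □

### 3.2 Definition of the PFDH estimator

The primitive FDH (PFDH) scores are

$$\bar\theta_P=\min\Big\{\hat\theta,\ \min_{\sigma\text{ primitive}}\bar\theta(\sigma)\Big\},\qquad\tilde\theta_P=\min_{\sigma\text{ primitive}}\tilde\theta(\sigma).$$

They satisfy $\tilde\theta_P\le\bar\theta_P\le\hat\theta$. They involve no smoothing parameter and do not depend on the units of measurement. The score $\tilde\theta_P$ is that of the technology $\bigcup_\sigma(\operatorname{conv}\sigma+\mathbb R^d_+)$, which is freely disposable and lies between the FDH and DEA technologies.

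**Remark 1.** Assumption 3 serves only to exclude long primitive simplices. It can be dropped if one uses only primitive sets contained in a sufficiently small fixed neighbourhood of $\xi^\partial$.

## 4 Asymptotic gain from interpolation

### 4.1 Poisson approximation

Let $\Lambda$ be the positive multiple of $\operatorname{diag}(\nabla G(\xi^\partial))$ with $\det\Lambda=f(\xi^\partial)/d!$. Rescale the sample by $\xi\mapsto n^{1/d}\Lambda(\xi-\xi^\partial)$. Define the *depth* $h(\xi)=\sum_j\xi^{(j)}$ and the half-space $\mathbb H=\{h\ge0\}$, and put

$$\mu=h(\Lambda(x_0,0)),\qquad v=\Lambda(x_0,0)/\mu.$$

Thus $v\ge0$ and $h(v)=1$. A score $\theta$ corresponds to the point $tv$ with $t=n^{1/d}\mu(\theta-\theta_0)$. The LFDH projection becomes a linear map $T:\mathbb R^d\to\mathbb R^{d-1}$ with kernel $\mathbb Rv$. Delaunay triangulations are not affinely invariant, so we keep $T$ as a parameter.

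Let $\Pi$ be a Poisson process of intensity $d!$ on $\mathbb H$. Apply the constructions of $\hat\theta,\bar\theta_L,\tilde\theta_L,\bar\theta_P,\tilde\theta_P$ to $\Pi$, with the line $\{tv\}$ and the projection $T$. Call the resulting values of $t$, in this order, $W,\bar D,\tilde D,\bar Z,\tilde Z$. We have $P(W>t)=\exp(-t^d)$, so every moment of $W$ tends to 1 as $d\to\infty$.

**Theorem 4.1.** *Under Assumptions 1–2, for fixed $d$ and $n\to\infty$,*

$$n^{1/d}\mu\,(\hat\theta-\theta_0,\ \bar\theta_L-\theta_0,\ \tilde\theta_L-\theta_0)\ \to\ (W,\bar D,\tilde D)$$

*in distribution. If Assumption 3 also holds, $n^{1/d}\mu(\bar\theta_P-\theta_0,\tilde\theta_P-\theta_0)\to(\bar Z,\tilde Z)$, jointly with the above.*

This is a localization argument of a standard kind. The substance lies in the size of the limits.

### 4.2 The LFDH estimator

**Theorem 4.2.** *There is an absolute constant $C$ such that, for all $d\ge8$, all $v$ and $T$, and all $t>0$,*

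$$E(\bar D-1/2)^2\le C/d,\qquad P(\tilde D\le t)\le Cdt.$$

Hence $E\bar D/EW\to1/2$ and $E\bar D^2/EW^2\to1/4$, whatever the units of measurement. The simulations quoted in the Introduction, although in small dimensions, are close to this value. The second inequality shows that adding free disposal gains at most a factor $O(d)$.

### 4.3 The PFDH estimator

Our main result is the following. Put

$$a_d=\frac{2\sqrt e}{d^{3/2}\log d}.$$

**Theorem 4.3.** *For each $\varepsilon\in(0,1)$, all sufficiently large $d$ and all $v$,*

$$P\big\{(1-\varepsilon)a_d\le\tilde Z\le\bar Z\le(1+\varepsilon)a_d\big\}\ge1-\exp(-\tfrac15\log^3d).$$

**Corollary 4.1.** *Uniformly in $v$, both $E\bar Z^2/EW^2$ and $E\tilde Z^2/EW^2$ are asymptotic to $4e/(d^3\log^2d)$. Moreover, let $\theta^*$ be the minimum of $\hat\theta$ and of the scores $\bar\theta(\sigma)$, or $\tilde\theta(\sigma)$, over the sets selected by an ordinal undominated rule. Under Assumptions 1–3,*

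$$\liminf_{n\to\infty}n^{2/d}\mu^2E(\theta^*-\theta_0)^2\ge E\tilde Z^2.$$

*Proof.* Since $0\le\tilde Z\le\bar Z\le W$, the Cauchy–Schwarz inequality shows that the exceptional event in Theorem 4.3 contributes $o(a_d^2)$ to the second moments. By Proposition 3.1, $\theta^*\ge\tilde\theta_P$. Apply Theorem 4.1 and Fatou's lemma to $(\tilde\theta_P-\theta_0)_+^2$. □

**Remark 2.** The proof explains the three factors in $a_d$. A Delaunay vertex has a nearly uniform depth in $[0,1]$, whereas a vertex of a typical primitive $d$-set has depth of order $1/d$. Next, primitive simplices overlap heavily in projection, and taking the lowest one gains a factor $\sqrt d$. Finally, a vertex with a small barycentric weight can afford to be deeper, which gains the factor $\log d$.

## 5 Conclusion

Under our assumptions and in high dimension, Delaunay interpolation divides the limiting mean squared error of the FDH score by four. The best ordinal undominated rule divides it by about $d^3\log^2d/(4e)$. The choice of vertices therefore determines the order of the gain.

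These statements concern limit distributions, with $n\to\infty$ before $d\to\infty$. Theorem 4.3 does not give the size of the gain in the small dimensions usual in applications, and we have made no numerical study.

## A Appendix: Proofs

We use the Mecke formula (Last and Penrose, 2017, Theorem 4.4). For a Poisson process with intensity measure $\nu$, the expected sum of a nonnegative $F(\xi_1,\dots,\xi_k,\Pi)$ over tuples of distinct points of $\Pi$ equals $\int EF(\xi_1,\dots,\xi_k,\Pi\cup\{\xi_1,\dots,\xi_k\})\,d\nu^k$. "Mass" means intensity measure. We write $\Delta(c)=\{\xi\in\mathbb H:\xi\le c\}$.

### A.1 Proof of Theorem 4.1

Let $K_n$ be the rescaled image of the feasible set plus $\mathbb R_+^d$. On every bounded box the rescaled intensity converges in $L^1$ to $d!\,1_{\mathbb H}$. Hence the rescaled sample converges there to $\Pi$ in total variation.

For fixed $c$, the set $K_n\cap(c-\mathbb R^d_+)$ lies in a fixed box for large $n$. Indeed, if it contained a point with $j$th coordinate below $-M$, then $K_n$ would contain the point obtained from $c$ by replacing $c^{(j)}$ with $-M$. For large $M$ this fixed point has negative depth, which is impossible for large $n$.

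Thus being a vertex, or a primitive set, within a given box is decided by the sample in a larger box. It suffices to show that each score is decided in a fixed box with probability arbitrarily close to one, both for the sample and for $\Pi$.

*FDH.* For large $M$, with high probability some observation is $\le Mv$, and only such observations matter.

*LFDH.* A point with $|T\xi|\le r$ has the form $tv+w$ with $|w|_\infty\le r'$, where $r'$ depends only on $r$ and $T$. For large $M$, with high probability some observation dominates $Mv-r'\mathbf 1$. Then no such point with $t\ge M$ is a vertex, and those with $t\le M$ lie in a fixed box. So the projected vertices converge in total variation on bounded sets.

Their limit is a nonempty, stationary, locally finite process in general position. Almost surely the origin is interior to a unique Delaunay simplex of this process (Schneider and Weil, 2008, Section 10.2). That simplex is determined by the points in any ball containing its circumball.

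*PFDH.* Only primitive sets $\sigma$ whose rescaled hull contains a point $\le Mv$ matter. Such a set has a member with $y^{(1)}\ge y_0^{(1)}$.

For $\epsilon>0$, the pairs $(\xi,\xi')\in K^2$ with $y^{(1)}\ge y_0^{(1)}$ and $|\xi-\xi'|\ge\epsilon$ form a compact set. By Assumption 3 and a finite cover, with probability tending to one every such $\xi\vee\xi'$ is dominated by an observation. Hence all relevant sets have diameter $o_P(1)$ before rescaling. Assumption 1 gives $K\cap(\xi^\partial-\mathbb R_+^d)=\{\xi^\partial\}$, so by compactness they lie within $o_P(1)$ of $\xi^\partial$.

In the rescaled image of a small neighbourhood of $\xi^\partial$, feasible points satisfy $h(\xi)\ge-|\xi|_\infty/2$. There the intensity is bounded below on $K_n$, and the partial derivatives of the rescaled $G$ are within a factor 2 of each other.

Let $\sigma$ have rescaled sup-norm diameter $r$. Its members are $\le(M+r)\mathbf 1$, so they satisfy $|\xi|_\infty\le4d\max(M,r)$. Also $\vee\sigma\ge\xi+re_j$ for some $j$ and some $\xi\in\sigma$. Consider the cube of points $\xi+u$ with $u^{(j)}\in[r/2,r/2+r/(8d)]$ and $u^{(l)}\in[-r/(8d),0)$ for $l\ne j$. It lies in $K_n$ and contains no observation.

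For $r\in[2^\ell,2^{\ell+1})$ with $r\ge M$, this cube contains one of a bounded number of deterministic grid cubes of side $2^\ell/(16d)$. The probability that some relevant set has $r\ge M$ is therefore at most

$$o(1)+\sum_{2^{\ell+1}>M}C\exp(-c2^{\ell d}),$$

where $C,c>0$ depend only on $d$. This is small for large $M$. The same bound applies to $\Pi$. □

### A.2 Proof of Theorem 4.2

Scale $T$ so that $\Pi$ has unit intensity in the coordinates $(z,h)=(T\xi,h(\xi))\in\mathbb R^{d-1}\times\mathbb R_+$. List the vertices of the Delaunay simplex in random order. Let $h_i$ be their depths and $\gamma_i$ the barycentric coordinates of the origin. Then $\bar D=\sum\gamma_ih_i$ and $\tilde D\ge\min h_i$. We bound the joint density of $(\gamma,h)$.

Fix candidate vertices $\xi_1,\dots,\xi_d$, and let $B$ be the open circumball of their projections, of volume $b$. Put $U=B\times[0,1]$. Let $\Delta$ be the set $\Delta(\xi_i)$ for the deepest vertex. Its mass is $V=h_*^d$, where $h_*=\max h_i$.

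For the candidates to be selected, $\Pi$ must avoid $\Delta$. Also, each point of $\Pi\cap U$ must be dominated by some $\xi_i$ or by a point of $\Pi$ outside $B\times\mathbb R_+$. Let $\varphi(a)$ be the mass of $U\cap(a+\mathbb R_+^d)$. Then

$$\varphi(a)\le(1-h(a))_+^d\le1,\qquad\int\varphi=b/(d+1),$$

the integral being with respect to mass. Condition on the points outside $B\times\mathbb R_+$. The mass of the part of $U$ that they and the $\xi_i$ dominate is at most the sum of their values of $\varphi$. Averaging, and using $e^\varphi-1\le2\varphi$, bounds the selection probability by

$$\exp\{-\operatorname{mass}(U\cup\Delta)+2b/d\}\prod_i\psi(h_i),\qquad\psi(h)=\exp\{(1-h)_+^d\}.$$

The part of $\Delta$ at depth at least $h_*-1$ has mass at most 1. So $\operatorname{mass}(U\cap\Delta)\le1+b(h_*-1)_+$. Also $\operatorname{mass}(U\cup\Delta)\ge(V+b)/2$. With $\kappa=\min\{(h_*-1)_+,1/2\}$, these give

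$$\operatorname{mass}(U\cup\Delta)\ge V/2-1+(1-\kappa)b.$$

For $\beta>0$, the measure $(\beta^d/d!)\,1\{0\in\operatorname{conv}(z_i)\}e^{-\beta b}\,dz$ is a probability measure. It is the law of the simplex containing the origin in a Poisson–Delaunay tessellation of intensity $\beta$. Under it $\gamma$ is uniform, because $b$ is translation invariant.

Take $\beta=1-\kappa-2/d\ge1/4$. Then $\beta^{-d}\le e^{4+2d\kappa}\le e^4\max(1,V)^4$. By the Mecke formula, the density of $(\gamma,h)$, relative to the uniform law of $\gamma$ and Lebesgue measure in $h$, is at most

$$Ce^{-V/4}\prod_i\psi(h_i)\le C'\int_1^\infty e^{-u/4}\prod_i\big[\psi(h_i)1\{h_i\le u^{1/d}\}\big]\,du.$$

We have $\int_0^\infty(\psi-1)\le2/d$, so the product in the last integral has total integral at most $e^2u$. After normalization, it makes the $h_i$ iid on $[0,u^{1/d}]$ and independent of $\gamma$. Their density is at most $e$, their mean is $1/2+O(u/d)$, and their variance is at most $u^2$.

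Since $E\sum\gamma_i^2=2/(d+1)$, under this law

$$E\Big(\sum\gamma_ih_i-\tfrac12\Big)^2\le Cu^2/d,\qquad P(\min h_i\le t)\le e\,dt.$$

Integrating against $ue^{-u/4}\,du$ proves the theorem. □

### A.3 Proof of Theorem 4.3: lower bound

From now on dilate space by the factor $d$. The intensity becomes $\lambda=d!/d^d$, and $\Delta(c)$ has mass $V(s)=(s/d)^d$, where $s=h(c)$. Put

$$\delta=\frac a{\sqrt d\,\log d}.$$

All $o(\cdot)$ terms refer to $d\to\infty$ with $a$ fixed, and are uniform in $v$ and in the other indices. In this subsection $a=(1-\varepsilon/2)2\sqrt e$.

Let $S=\bigcup_\sigma(\operatorname{conv}\sigma+\mathbb R_+^d)$, the union being over primitive sets. By stationarity, $F(t)=P(tv\in S)$ does not depend on $v$, and it is nondecreasing. The integral $I=\int_0^\delta F(t)\,dt$ is the expected volume of $S\cap\{h\le\delta\}$ per unit area of the first $d-1$ coordinates. We show that

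$$I\le e^{o(d)}\big(a/(2\sqrt e)\big)^d.\tag{A.1}$$

Since $F((1-1/d)\delta)\le dI/\delta$, the lower bound then fails with exponentially small probability.

By Carathéodory's theorem, $S$ is covered by the cells

$$\operatorname{conv}\sigma+\operatorname{cone}(e_j:j\in J),\qquad\sigma\text{ primitive},\quad|\sigma|=k,\quad|J|=m+1,\quad m=d-k.$$

We add up their expected volumes. The cells with $k=1$ contribute at most $\delta(\delta/d)^d$, which is negligible. Let $k\ge2$.

*Step 1: parametrization.* Put $c=\vee\sigma$ and $s=h(c)$. Partition the coordinates into nonempty blocks $B_1,\dots,B_k$ according to the member $\xi_i$ that attains the maximum. Put $b_i=|B_i|$, $n_i=d-b_i$ and $h_i=h(\xi_i)$.

The vector $A_i=c-\xi_i\ge0$ vanishes on $B_i$ and has sum $s-h_i$. Lebesgue measure factorizes as $dc\prod dA_i$. Given $h_i$, the vector $A_i$ is uniform on a simplex, and $\lambda\,dA_i$ gives $h_i$ the weight

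$$\frac{\lambda(s-h_i)^{n_i-1}}{(n_i-1)!}\,dh_i\le(s/d)^{n_i-1}(1-h_i/s)^{n_i-1}dh_i.\tag{A.2}$$

The set is primitive with probability $e^{-V(s)}$.

*Step 2: the Jacobian.* Write a point of the cell as $\sum\gamma_i\xi_i+\sum_Jr_je_j$. The Jacobian $\mathcal J$ of this parametrization is the absolute determinant of the $k$ rows $(1,(A_{ij})_{j\notin J})$. These rows are independent given $s$ and the $h_i$.

The uniform law on the unit simplex with $n_i$ coordinates has covariance at most $n_i^{-2}$ times the identity. Hence, for an orthogonal projection $Q$ of rank $\ell$ on the coordinates outside $J$, with $Q\mathbf 1=0$,

$$E|QA_i|^2\le(s/n_i)^2(\ell+b_i)\le(s/n_i)^2(\ell+1)2^{b_i-1}.$$

Rotate the last $k-1$ columns so that one of them is the component along $\mathbf 1$. Its entries lie in $[0,s]$. Expand the determinant along this column and the constant column. This gives at most $k^2$ terms, each bounded by $s$ times a minor of order $k-2$. Each minor is a product of distances from a row to the span of the preceding rows, so the last display bounds its second moment.

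At most one $b_i$ exceeds $d/2$, whence $\prod_i(d/n_i)\le e^2d$. Also $\sum(b_i-1)=m$. Therefore

$$E\mathcal J\le e^2d^4(s/d)^{k-1}2^m\sqrt{k!}.\tag{A.3}$$

*Step 3: the depth constraint.* We must bound

$$\mathcal I=\int1\Big\{\sum\gamma_ih_i+\sum r_j\le\delta\Big\}\prod_i(1-h_i/s)^{n_i-1}\,dh\,dr\,d\gamma_1\cdots d\gamma_{k-1}.$$

Bounding the indicator by $\exp\{d-(d/\delta)(\sum\gamma_ih_i+\sum r_j)\}$ gives

$$\mathcal I\le e^d(\delta/d)^{m+1}\int\prod_i\min\{\delta/(d\gamma_i),\,s/n_i\}\,d\gamma.$$

Bound the $k$th factor by $s$. Bound the indicator of $\sum_{i<k}\gamma_i\le1$ by $\exp\{\beta-\beta\sum_{i<k}\gamma_i\}$, where $\beta=d/\log d$. For $\rho>0$, splitting the integral at $\delta/(d\rho)$ and $1/\beta$ gives

$$\int_0^\infty\min\{\delta/(d\gamma),\rho\}e^{-\beta\gamma}d\gamma\le\frac\delta d\Big(2+\log_+\frac{\rho\log d}\delta\Big).$$

For $\rho=s/n_i$ this is at most $(\delta L/d)\max(1,s/d)\,d/n_i$, where

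$$L=2+\log\big((\log d)/\delta\big)\sim\tfrac12\log d.$$

Consequently,

$$\mathcal I\le e^{o(d)}(e\delta L/d)^d(1+V(s)).\tag{A.4}$$

*Step 4: summation.* The powers of $s/d$ in (A.2) and (A.3) add up to $d(k-1)-1$, and

$$\int_0^\infty(s/d)^{d(k-1)-1}(1+V)e^{-V}ds=(k-2)!+(k-1)!\le k!.$$

There are at most $\binom dmd^m$ partitions and at most $d\binom dm$ choices of $J$. Moreover $k!\le d!\,(e/d)^m$. Thus the cells with $k\ge2$ contribute at most

$$e^{o(d)}(d!)^{3/2}(e\delta L/d)^d\sum_m\binom dm^2\big(2e^{3/2}d^{-1/2}\big)^m.$$

The sum is at most $(1+3d^{-1/4})^{2d}=e^{o(d)}$. By Stirling's formula the whole expression is at most $e^{o(d)}(\delta L\sqrt{d/e})^d$, which proves (A.1). □

### A.4 Proof of Theorem 4.3: upper bound

Now take $a=(1+\varepsilon/2)2\sqrt e$. We use a weighted second moment argument, in the spirit of Achlioptas and Peres (2004). The weight is the density of a random simplex constructed to meet the line $\mathbb Rv$ near depth $\delta$. Put

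$$\alpha=\frac{\log^4d}{\sqrt d},\qquad L=\log\frac1\alpha\sim\tfrac12\log d,\qquad\eta=\frac a{\log^4d},\qquad R=\log^3d.$$

Fix $s$ by $V(s)=d$, so that $s=d+O(\log d)$.

*Step 1: a random simplex.* Take three independent families of variables.

- The $u_i$, $i\le d$, are iid with density $1/(Lu)$ on $[\alpha,1]$, conditioned on $\sum u_i\ge d/\log d$. This event has probability tending to one.
- The $w_i$, $i\le d$, are iid standard exponentials, each conditioned to be at most $\log d$.
- The $Y_{ij}$, $i,j\le d$, are independent. They are standard exponential for $i\ne j$ and uniform on $[0,d^{-3}]$ for $i=j$. Write $Y_i$ for the $i$th row.

Define

$$\gamma_i=\frac{u_i}{\sum_lu_l},\qquad h_i=\frac{\delta w_i}{d\gamma_i},\qquad A_i=\frac{(s-h_i)Y_i}{h(Y_i)},$$

$$c=\sum_i\gamma_i(A_i+h_iv),\qquad\xi_i=c-A_i.$$

Then $h(c)=s$ and $h(\xi_i)=h_i$, and

$$\alpha/d\le\gamma_i\le(\log d)/d,\qquad h_i\le\eta,\qquad\sum\gamma_i\xi_i=\Big(\frac\delta d\sum w_i\Big)v.\tag{A.5}$$

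Integrating out $\sum u_i\in[d\alpha,d]$ shows that $(\gamma_1,\dots,\gamma_{d-1})$ has density $f_\gamma\le2L^{1-d}/\prod_{i\le d}\gamma_i$. Similarly, $Y_i/h(Y_i)$ has density at most $(1+o(1))d^3(d-1)!$ on the unit simplex. Also $(d-1)!/(s-h_i)^{d-1}=(1+o(1))\lambda/d$. Hence, given $\gamma$, the $A_i$ are independent with densities

$$f_i\le(1+o(1))\,\lambda d^3\gamma_ie^{-w_i}/\delta\le d^3\lambda.\tag{A.6}$$

Parametrize $\{h(c)=s\}$ by the first $d-1$ coordinates. Given the $A_i$, the map $\gamma\mapsto c$ is affine, with Jacobian

$$\mathcal J=s^{-1}\big|\det(A_i+h_iv)_{i\le d}\big|.$$

So $(\xi,c)$, where $\xi=(\xi_1,\dots,\xi_d)$, has density $\pi(\xi,c)=f_\gamma\prod f_i/\mathcal J$. Note that $(\xi,c)$ determines $\gamma$ and $w$ when $\mathcal J\ne0$.

*Step 2: a typical event.* With probability tending to one:

1. $|d^{-1}\sum w_i-1|\le d^{-1/3}$;
2. $A_{ii}\le(1+d^{-1/4})d^{-3}<A_{li}$ for all $l\ne i$;
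3. $\mathcal J\ge e^{-o(d)}(d/e)^{d/2}$, for a deterministic $o(d)$ term.

The first follows from Chebyshev's inequality. The second holds because, with probability tending to one, all $h(Y_i)$ lie in $d(1\pm d^{-1/3})$ and all off-diagonal $Y_{ij}$ exceed $3d^{-3}$.

For the third we use successive distances, as in Tao and Vu (2006). We have $\mathcal J=e^{o(d)}|\det M|$, where $M$ has rows

$$M_i=Y_i+\tau_ih(Y_i)v,\qquad\tau_i=h_i/(s-h_i)\le1/d.$$

Given the $h_i$, these rows are independent. Let $\rho_i$ be the distance from $M_i$ to the span of the earlier rows, so that $|\det M|=\prod\rho_i$.

For any unit vector $n$, the product $\langle n,M_i\rangle$ is a linear form in $Y_i$ with a coefficient of modulus at least $1/(2\sqrt d)$. Its density is thus at most $2d^{7/2}$. It follows that $\mathcal J\neq0$ almost surely, and that all $\rho_i\ge d^{-5}$ with probability $1-O(d^{-1/2})$.

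If $r=d-i-2\ge1$, let $Q$ be the projection onto an $r$-dimensional subspace orthogonal to the earlier rows and to $v,e_i,\mathbf 1$. Then $\rho_i^2\ge|QY_i|^2$. The latter has the law of a quadratic form in iid centred exponentials, with mean $r$ and variance at most $8r$. Hence

$$P\{\rho_i^2<(1-1/\log d)r\}\le8(\log d)^2/r.$$

By Markov's inequality, with probability tending to one this happens for at most $\sqrt d$ indices. Using $\rho_i\ge d^{-5}$ for these and for the last three indices gives $|\det M|\ge e^{-o(d)}\sqrt{d!}$, as required.

Let $\mathcal G$ be the set of $(\xi,c)$ satisfying conditions 1–3. Define $g=e^d\lambda^{-d}\pi1_{\mathcal G}$ and

$$N=\sum_{\xi}\int g(\xi,c)\,1\big\{\Pi\cap\Delta(c)=\{\xi_1,\dots,\xi_d\}\big\}\,dc,$$

the sum being over ordered tuples of distinct points of $\Pi$. The Mecke formula gives $EN=P(\mathcal G)\to1$.

If $N>0$, some contributing tuple is primitive. Indeed, $\xi_i$ attains the maximum in coordinate $i$ by condition 2, and no other point of $\Pi$ lies below $c$. By (A.5), its hull meets the line at depth at most $(1+d^{-1/3})\delta$. It therefore suffices to prove

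$$\operatorname{Var}N=O(e^{-R/4}).\tag{A.7}$$

On $\mathcal G$, the bounds of Step 1 give $g\le e^{o(d)}d^{3d}(\delta L\sqrt{d/e})^{-d}$. For fixed $\xi$, condition 2 confines $c$ to a set of volume $e^{o(d)}d^{-3d}$. Thus

$$\sup_\xi\int g(\xi,c)\,dc\le e^{o(d)}(1+\varepsilon/2)^{-d}.\tag{A.8}$$

We split $EN^2$ according to the distance between the two corners $c$ and $c'$.

*Step 3: near pairs, $|c-c'|_1\le R$.* Fix $(\xi,c)$, and condition on the absence of other points in $\Delta(c)$. We count the tuples $\xi'$ for which $g(\xi',c')>0$ for some near $c'$. Each has depths at most $\eta$, and its $j$th point attains the maximum in coordinate $j$. It also satisfies $h(\vee\xi')\le s$ and $|{\vee\xi'}-c|_1\le R+1$.

Suppose that $\xi'$ has $m$ points outside $\xi$. There are at most $\binom dm^2$ choices of the retained points and of the positions $J$ of the new ones. These choices determine the order of the retained points and the coordinates of $\vee\xi'$ outside $J$.

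The remaining coordinates of $\vee\xi'$ range over a set of volume at most $(4R)^m/m!$. Given them, each new point ranges over a set whose $(d-1)$-dimensional volume, multiplied by $\lambda$, is at most $\lambda\eta s^{d-2}/(d-2)!\le\eta d$. The expected count is therefore at most

$$\sum_m\binom dm^2\frac{(4R\eta d)^m}{m!}\le\sum_m\frac{(4R\eta d^3)^m}{m!^3}\le\exp\{3d(4R\eta)^{1/3}\}=e^{o(d)}.$$

By (A.8), near pairs contribute an exponentially small amount to $EN^2$.

*Step 4: far pairs, $|c-c'|_1>R$.* The coordinatewise minimum $c\wedge c'$ has depth at most $s-R/2$. So $\Delta(c)\cap\Delta(c')$ has mass at most

$$\zeta=V(s-R/2)\le e^{-R/3}.$$

Disjoint tuples contribute at most $e^\zeta(EN)^2$. By condition 2, two tuples with the same $d$ points cannot be far.

Suppose that exactly $k$ points are shared, with $1\le k\le d-1$. There are at most $d^{2k}$ ways to match their indices. By the Mecke formula, each matching contributes at most

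$$e^\zeta\lambda^{-k}\int\pi(\xi,c)\,\pi(\xi',c')\,1\{|c-c'|_1>R\},\tag{A.9}$$

where the shared points are integrated only once.

Let $I$ index the shared points in the first tuple, and put $\gamma_I=\sum_{i\in I}\gamma_i$. In Step 1, condition on $\omega=(\gamma,(A_l)_{l\notin I})$. Then $c$ is an affine function of $\xi_I=(\xi_i)_{i\in I}$, given by

$$(1-\gamma_I)c=\sum_{l\notin I}\gamma_l(A_l+h_lv)+\sum_{i\in I}\gamma_i(h_iv-\xi_i).\tag{A.10}$$

Use $h_i$ and $\xi_i^{(j)}$, $j<d$, as coordinates for $\xi_i$. For fixed depths, $c^{(j)}$ depends only on the $k$ numbers $\xi_i^{(j)}$, with slopes $-\gamma_i/(1-\gamma_I)$. The map from these numbers to the $c^{(j)}-\xi_i^{(j)}$ has absolute determinant $(1-\gamma_I)^{-1}$.

By (A.6), the conditional density of $\xi_I$ is thus at most $(1-\gamma_I)^{-d}(d^3\lambda)^k$. We claim that

$$(1-\gamma_I)^{-d}\le e^{4k\log^2d}.$$

If $\gamma_I\le1/2$, this follows from $\gamma_I\le k(\log d)/d$. Otherwise $k>d/(2\log d)$, and it follows from $1-\gamma_I\ge d^{-2}$.

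Condition the second tuple on its own $\omega'$ in the same way. Then (A.9) is at most

$$e^\zeta\big(d^6e^{8\log^2d}\big)^k\lambda^k\sup_{\omega,\omega'}\operatorname{vol}(\Omega).$$

Here $\Omega$ is the set of $\xi_I$ such that $|c-c'|_1>R$ and all shared points lie in $\Delta(c\wedge c')$, with $c$ and $c'$ given by (A.10) and its analogue.

To bound this volume, keep the $h_i$ and replace $\xi_i^{(j)}$, for $j<d$, by

$$B_{ij}=\min(c^{(j)},c'^{(j)})-\xi_i^{(j)}.$$

For fixed depths and fixed $j$, this map has the form $z\mapsto\phi(z)\mathbf 1-z$ on $\mathbb R^k$, where $\phi$ is the minimum of two affine functions with nonpositive slopes. It is piecewise affine, with absolute Jacobian at least 1.

The map is also injective. Two points with the same image are of the form $z$ and $z+t\mathbf 1$, with $t=\phi(z+t\mathbf 1)-\phi(z)$. Since $\phi$ is nonincreasing, this forces $t=0$.

On $\Omega$, the new coordinates are nonnegative and satisfy $h_i+\sum_{j<d}B_{ij}\le s-R/2$ for each $i\in I$. Hence $\lambda^k\operatorname{vol}(\Omega)\le\zeta^k$. Altogether, far pairs with shared points contribute at most

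$$e^\zeta\sum_{k\ge1}\big(d^8e^{8\log^2d}\zeta\big)^k=O(e^{-R/4}).$$

This proves (A.7). Chebyshev's inequality gives $P(N=0)=O(e^{-R/4})$. Combining this with Section A.3 and undoing the dilation proves Theorem 4.3. □
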